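# Function values and the complexity of simulating underdamped Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much evaluations of the potential $U$ itself help in the strong approximation of underdamped Langevin dynamics. The potential is strongly convex with Lipschitz gradient, and the time horizon and condition number are fixed. Cao, Lu and Wang showed that with $N$ queries to $\nabla U$, and to the Brownian motion and its weighted integral, the optimal $L^2$ error of a randomized algorithm is $\Theta(\sqrt d\,N^{-3/2})$. We allow $n\le N$ additional queries to $U$. For $d=1$ the optimal error becomes $\Theta(N^{-3/2}(1+n)^{-1/2})$, so the usual first-order oracle gives strong order $2$. For every $d\ge2$ it remains $\Theta(\sqrt d\,N^{-3/2})$. Both lower bounds hold even for local oracles and for algorithms that know the whole Brownian path. The gain $(1+n)^{-1/2}$ extends to sums of ridge functions in any dimension, provided the components have bounded curvature and can be evaluated separately.

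## 1. Introduction

Underdamped Langevin dynamics is a standard tool for sampling from a density proportional to $e^{-U}$. The cost of simulating it is usually measured by the number of queries to the potential. The best accuracy available at a given cost depends on two choices:

1. the sense in which the output approximates the dynamics;
2. the information that a query returns.

Cao, Lu and Wang [2] settled the case of strong $L^2$ error and gradient queries. No randomized algorithm improves on the error $\sqrt d\,N^{-3/2}$ of the randomized midpoint method of Shen and Lee [15]. Later work varied the first choice and found that approximation in law can be cheaper [3, 16]. For strong approximation with a Lipschitz gradient, the rate of [2] is still the benchmark [3, 10].

This paper varies the second choice. The first-order oracle of optimization returns $U(x)$ together with $\nabla U(x)$. Since the dynamics involves only the gradient, one might expect the value to be useless. The lower bound of [2] does not cover it, however. That bound is proved in dimension one, by adding nonnegative bumps to $U'$, and is then extended to product potentials. Two values of $U$ reveal the total mass of the bumps between them.

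We show that in dimension one the bound itself fails once values are allowed, and we find the exact trade-off between values and gradients. In every other dimension, a different construction shows that the bound holds for all local oracles.

### 1.1. Underdamped Langevin dynamics

We use the scaling of [2, 4, 15]:
$$
dX_t=V_t\,dt,\qquad dV_t=-2V_t\,dt-\frac1L\nabla U(X_t)\,dt+\frac{2}{\sqrt L}\,dW_t,\qquad 0\le t\le T. \tag{1.1}
$$
Here $W$ is a standard Brownian motion in $\mathbb R^d$, $V_0=0$, and $X_0=x^\star$ is the minimizer of $U$. The task is to approximate $X_T$.

**Assumption 1.1.** For fixed $0<\ell<L$, the potential belongs to
$$
\mathcal F_d=\{U\in C^2(\mathbb R^d):\ \ell\,\mathbb I_d\preceq\nabla^2U\preceq L\,\mathbb I_d\}.
$$
We write $\varkappa=L/\ell$.

### 1.2. Main results

Let $\widetilde W_t=\int_0^te^{2s}\,dW_s$. Consider adaptive randomized algorithms that know $x^\star$ and make at most $N$ queries to $\nabla U$, at most $n$ queries to $U$, and at most $N$ queries to $(W_t,\widetilde W_t)$. Let $e_d(N,n)$ be their minimal worst-case $L^2$ error over $\mathcal F_d$. Up to a constant factor in $N$, the model of [2] is the case $n=0$.

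The lower bounds are proved in a more generous *local model*. There the algorithm knows the entire path of $W$, a gradient query at $x$ returns the germ of $\nabla U$ at $x$, and a value query returns the germ of $U$. The minimal error in this model is denoted by $e_d^{\rm loc}(N,n)$. Details are in Sec. 2.1.

**Theorem 1.2** (Complexity with gradient and value queries). *There are constants $c=c(T,\varkappa)>0$ and $C=C(T)$ such that, for all integers $N\ge1$ and $0\le n\le N$,*
$$
\frac{c}{\sqrt L}\,\frac{N^{-3/2}}{\sqrt{1+n}}\ \le\ e_1^{\rm loc}(N,n)\ \le\ e_1(N,n)\ \le\ \frac{C}{\sqrt L}\,\frac{N^{-3/2}}{\sqrt{1+n}}, \tag{1.2}
$$
*and, for all $d\ge2$,*
$$
c\sqrt{\frac dL}\,N^{-3/2}\ \le\ e_d^{\rm loc}(N,n)\ \le\ e_d(N,n)\ \le\ C\sqrt{\frac dL}\,N^{-3/2}. \tag{1.3}
$$

The upper bound in (1.3) is the rate of [15], and the case $n=0$ recovers the lower bound of [2].

The gain in (1.2) persists in high dimension for potentials built from functions of one variable, such as those of generalized linear models. Fix finitely many nonzero vectors $a_i\in\mathbb R^d$, known to the algorithm, and consider
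$$
U(x)=\sum_iu_i(a_i\cdot x)\in\mathcal F_d,\qquad u_i\in C^2(\mathbb R),\quad |u_i''|\le L,\qquad \sum_ia_ia_i^{\mathsf T}\preceq\mathbb I_d. \tag{1.4}
$$
A *componentwise* gradient query at $x$ returns all $u_i'(a_i\cdot x)$, and a componentwise value query returns all $u_i(a_i\cdot x)$. We call $U$ *separable* if the $a_i$ are the coordinate vectors.

**Theorem 1.3** (Sums of ridge functions). *Let $N\ge1$ and $0\le n\le N$. For the class (1.4), there is an algorithm with $N$ componentwise gradient queries, $n$ componentwise value queries and $N$ Brownian queries whose error is at most*
$$
C(T)\sqrt{d/L}\;N^{-3/2}(1+n)^{-1/2}.
$$
*For separable potentials this is optimal up to a factor depending on $T$ and $\varkappa$, even in the componentwise local model.*

**Corollary 1.4.** *The following hold for the ordinary, scalar value oracle, with $N$ Brownian queries.*

1. *For $d=1$, the minimal error with $N$ values of $U$ and no gradients is of order $L^{-1/2}N^{-2}$, with constants depending on $T$ and $\varkappa$.*
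2. *For separable $U\in\mathcal F_d$, $N$ gradients and $n\le N$ values suffice for an error of $C(T)\sqrt{d/L}\,N^{-3/2}(1+n/d)^{-1/2}$.*

**Remark 1.5.**

1. In dimension one, any number of values that tends to infinity breaks the $N^{-3/2}$ barrier. Moreover, values alone are more informative than gradients alone.
2. The hard instances of [2] are separable. By Corollary 1.4, the first-order oracle solves all such instances with error $O(dN^{-2})$. They therefore cannot prove (1.3) in any fixed dimension.
3. The dichotomy comes from the work identity $\frac{d}{dt}U(X_t)=\nabla U(X_t)\cdot V_t$. Two values give the integral of the force against the velocity over a time window of length $H$, during which the velocity changes by about $\sqrt H$. On the line, this yields a control variate that reduces the quadrature error by the factor $\sqrt H$. In the plane, the force orthogonal to the velocity does no work, and the identity says nothing about it.
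4. All results concern the strong error at a fixed time. We do not optimize the dependence on $T$ and $\varkappa$, and we do not claim that part 2 of Corollary 1.4 is sharp in $d$.

### 1.3. Literature review

**Underdamped Langevin algorithms.** Freezing the force over each step gives strong order $1$ [4], and evaluating it at a random time gives order $3/2$ [15]. The higher strong orders in [7, 14] require bounds on further derivatives of $U$. Our algorithm uses the frozen-force flow and the random evaluation time of [4, 15].

The closest earlier use of function values is by Mou, Ma, Wainwright, Bartlett and Jordan [11]. They observed that for a sum of ridge functions, the integral of $\nabla U$ along a line segment can be computed from component values. They used this to discretize a third-order Langevin dynamics. Difference quotients of the potential also underlie energy-conserving integrators [8]. Here the same identity is applied along a curved path, as a control variate shared by many time steps. Sharing it is what produces the trade-off between $n$ and $N$.

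**Information-based complexity.** Lower bounds by averaging over bumps with random signs go back to Bakhvalov [1]; see also [13], and [9] for ODEs. Lower bounds caused by incomplete knowledge of the Brownian path begin with Clark and Cameron [6]. They play no role here, since the local model reveals the path. Local oracles are taken from optimization [12]. Chewi, Bubeck and Salim [5] found another problem in which values help in dimension one, namely the search for stationary points.

From [2] we take the plan of perturbing a quadratic potential, restricting to an event on which the trajectory crosses a fixed interval, and passing to products. The comparison principle used there needs force perturbations of one sign. Ours must have mean zero in order to hide from the value oracle, so we use linearization and a martingale estimate instead.

### Notation

The Euclidean norm is $|\cdot|$, and $\|\cdot\|_{L^p}$ refers to Lebesgue measure on $\mathbb R$. The positive constants $c$ and $C$ may change from line to line. They depend only on $T$ and $\varkappa$, and in Sec. 3.4 only on $T$.

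## 2. Preliminaries

This section fixes the model, defines the algorithm, and describes the reference trajectory used in the lower bounds.

### 2.1. IBC problem setup

An algorithm receives $x^\star$ and a random seed independent of $W$. It chooses the type and location of each query as a function of these data and of the previous answers. It then outputs a point $\widehat X$, which we require to be a random variable for each $U$. Its error is
$$
\sup_U\big(\mathbb E|X_T(U)-\widehat X(U)|^2\big)^{1/2},
$$
where the expectation is over $W$ and the seed.

In the local model, all choices may also depend on $(W_t)_{t\le T}$. Two functions have the same *germ* at $x$ if they agree on some neighborhood of $x$. Thus the germ of $U$ determines the value, the gradient, the Hessian, and every higher derivative that exists at $x$. The germ of $\nabla U$ determines all of these except the value.

The change of variables $(x,v)\mapsto\sqrt L\,(x-x^\star,v)$ preserves the query models and multiplies errors by $\sqrt L$. **From now on $L=1$, $\ell=1/\varkappa$ and $x^\star=0$.** In particular, $\nabla U$ is $1$-Lipschitz and $\nabla U(0)=0$.

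### 2.2. A randomized method with a work correction

Let $U$ have the form (1.4). For $d=1$ this is no restriction: take $a_1=1$ and $u_1=U$.

Divide $[0,T)$ into $q$ *blocks* of length $H=T/q$, and each block into $m$ *steps* of length $h=H/m$. Put $t_k=kh$. For a block $B=[s,s+H)$, we write $k\in B$ if $t_k\in B$. Draw times $\tau_k$ and $\tau_k'$ uniformly from $[t_k,t_{k+1})$, all independent of each other and of $W$.

We construct a continuous path $Y$ and a right-continuous path $P$, with $Y_0=P_0=0$ and $dY_t=P_t\,dt$. The output is $Y_T$.

**Flight.** On $[t_k,t_{k+1})$, solve (1.1) with the force frozen at $\nabla U(Y_{t_k})$:
$$
\begin{aligned}
P_t&=e^{-2(t-t_k)}P_{t_k}-\tfrac12\big(1-e^{-2(t-t_k)}\big)\nabla U(Y_{t_k})+2e^{-2t}(\widetilde W_t-\widetilde W_{t_k}),\\
Y_t&=Y_{t_k}+\tfrac12(P_{t_k}-P_t)-\tfrac12(t-t_k)\nabla U(Y_{t_k})+W_t-W_{t_k}.
\end{aligned} \tag{2.1}
$$
Write $y^i_t=a_i\cdot Y_t$ and $p^i_t=a_i\cdot P_t$. The force omitted during this step is
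$$
\Gamma_t=\nabla U(Y_t)-\nabla U(Y_{t_k})=\sum_ia_i\gamma^i_t,\qquad \gamma_t^i=u_i'(y^i_t)-u_i'(y^i_{t_k}).
$$

**Provisional kick.** At time $t_{k+1}$, subtract $h\Gamma_{\tau_k}$ from $P$.

**Work correction.** At the end of each block $B=[s,s+H)$ except the last, compute
$$
J^i=u_i(y^i_{s+H})-u_i(y^i_s)-\sum_{k\in B}u_i'(y^i_{t_k})(y^i_{t_{k+1}}-y^i_{t_k})=\int_B\gamma^i_t\,p^i_t\,dt. \tag{2.2}
$$
The second equality is the chain rule. Next set
$$
\rho^i=\sqrt H\,|a_i|+2H|p^i_s|+h\sum_{k\in B}\Big(|a_i\cdot\nabla U(Y_{t_k})|+|a_i\cdot\Gamma_{\tau_k}|\Big),
\qquad
\theta^i=\begin{cases}1/p^i_s,&|p^i_s|\ge\rho^i,\\0,&\text{otherwise.}\end{cases} \tag{2.3}
$$
The threshold switches the control variate off near turning points. Define
$$
f^i_t=\gamma^i_t\,(1-\theta^ip^i_t),\qquad F^i=\theta^iJ^i+h\sum_{k\in B}f^i_{\tau'_k}.
$$
By (2.2),
$$
\int_B\gamma_t^i\,dt-F^i=\sum_{k\in B}\Big(\int_{t_k}^{t_{k+1}}f^i_t\,dt-hf^i_{\tau_k'}\Big). \tag{2.4}
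$$
At time $s+H$, subtract from $P$ the further amount $\sum_ia_iF^i-h\sum_{k\in B}\Gamma_{\tau_k}$. The total subtracted on account of $B$ is then $\sum_ia_iF^i$.

Each step uses at most three gradient queries and three Brownian queries. There are $q$ value queries if $q\ge2$. If $q=1$ there is no correction, so the method uses no values and is defined for every $U\in\mathcal F_d$.

### 2.3. The quadratic potential and a crossing event

Let $\mu=(1+\ell)/2$, and let $(\bar X,\bar V)$ solve (1.1) for the potential $\mu|x|^2/2$. The solution of $K''+2K'+\mu K=0$ with $K(0)=0$ and $K'(0)=1$ is
$$
K(t)=e^{-t}\,\frac{\sinh(t\sqrt{1-\mu})}{\sqrt{1-\mu}},\qquad 0<K(t)\le t\quad(t>0).
$$
Suppose that $U=\mu|x|^2/2+\phi$ belongs to $\mathcal F_d$ and that $\nabla\phi(0)=0$. Subtracting the two equations and varying constants gives
$$
X_t=\bar X_t-\int_0^tK(t-s)\nabla\phi(X_s)\,ds. \tag{2.5}
$$

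Now let $d=1$ and $I=[2,3]$. Define an event and a stopping time by
$$
\mathcal E_1=\Big\{\sup_{t\le T}\big|\bar V_t-32t/T^2\big|<1/T\Big\},\qquad
\zeta=T\wedge\inf\big\{t:\big|\bar V_t-32t/T^2\big|\ge1/T\big\}.
$$
On $\mathcal E_1$ we have $\zeta=T$.

**Lemma 2.1.** *The events $\mathcal E_1$ and $\{\sup_{t\le T}|\bar V_t|<7/T\}$ have positive probability. For $t\le\zeta$,*
$$
|\bar X_t|\le17,\qquad \bar X_t\in I\ \Rightarrow\ \tfrac T4<t<\tfrac T2,\qquad t\ge\tfrac T4\ \Rightarrow\ \tfrac7T\le\bar V_t\le\tfrac{33}T. \tag{2.6}
$$
*For every Borel function $\chi\ge0$ that vanishes outside $I$,*
$$
\int_0^\zeta\chi(\bar X_t)\,dt\le\frac T7\|\chi\|_{L^1},\qquad\text{and on }\mathcal E_1,\quad\int_0^T\chi(\bar X_t)\,dt\ge\frac T{33}\|\chi\|_{L^1}. \tag{2.7}
$$

*Proof.* We have $\bar V_t+2\bar X_t+\mu\int_0^t\bar X_s\,ds=2W_t$, where $\bar X_t=\int_0^t\bar V_s\,ds$. By Grönwall's inequality, the map $W\mapsto\bar V$ is continuous in the uniform norm. The same identity shows that every continuous path starting at $0$ lies in its range. Wiener measure has full support on such paths, so both events have positive probability.

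For $t\le\zeta$, integration gives $|\bar X_t-16t^2/T^2|\le t/T$. Hence $\bar X_t\le5/4$ if $t\le T/4$, and $\bar X_t\ge7/2$ if $t\ge T/2$. Together with the definition of $\zeta$, this gives (2.6).

In particular, $\bar X$ is increasing on $[T/4,\zeta]$, and on $\mathcal E_1$ it crosses all of $I$. The substitution $x=\bar X_t$ gives (2.7). ∎

Before time $\zeta$, we therefore have $K(T-t)\ge c$ whenever $\bar X_t\in I$.

## 3. Proof of the main results

Sec. 3.1 reduces the lower bounds to estimates on the linear response of $\bar X$ to a perturbation of the potential. Sec. 3.2 constructs the perturbations, and Sec. 3.4 analyzes the algorithm.

### 3.1. Perturbation analysis with respect to $U$

The two results of this subsection are proved in Sec. 3.3.

Let $(\phi_j)_{j\in\mathcal J}$ be a finite family of $C^2$ functions that vanish near the origin. Assume that
$$
\sup_x\Big\|\sum_j\sigma_j\nabla^2\phi_j(x)\Big\|_{\rm op}\le1\qquad\text{for all }\sigma\in\{-1,1\}^{\mathcal J}. \tag{3.1}
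$$
For $0<\alpha\le(1-\ell)/2$, the potential
$$
U_\sigma(x)=\frac\mu2|x|^2+\alpha\sum_j\sigma_j\phi_j(x)
$$
belongs to $\mathcal F_d$ and has minimizer $0$. Define the *response* to a function $\phi$ by
$$
g_\phi(t)=\int_0^tK(t-s)\nabla\phi(\bar X_s)\,ds,
$$
and write $g_j=g_{\phi_j}$. The responses depend on $W$ but not on $\sigma$.

**Proposition 3.1.** *Let $\mathcal E$ be an event determined by $W$, and let $\mathcal Q$ be a nonempty family of subsets of $\mathcal J$. Suppose that $A_+,A_->0$ satisfy*
$$
\sup_{t\le T}\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_j|g_j(t)|^2\Big]\le A_+^2,\qquad
\mathbb E\Big[\mathbf 1_{\mathcal E}\min_{Q\in\mathcal Q}\sum_{j\notin Q}|g_j(T)|^2\Big]\ge A_-^2. \tag{3.2}
$$
*Set $\alpha=\min\{(1-\ell)/2,\ A_-/(2T^2A_+)\}$, and let $\sigma$ be uniformly distributed and independent of $W$. Consider a procedure that knows $W$ and an independent seed, reads signs $\sigma_j$ adaptively, and outputs $\widehat X$. If the set of indices it reads always belongs to $\mathcal Q$, then*
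$$
\big(\mathbb E|X_T(U_\sigma)-\widehat X|^2\big)^{1/2}\ge\alpha A_-/2.
$$

In dimension one, $\phi'$ has integral zero when $\phi$ has compact support. The leading part of the response then comes from the fluctuation of the velocity. To make this precise, let $d=1$ and let $\phi\in C^2(\mathbb R)$ be supported in $I$. Define
$$
M_\phi(t)=\int_0^{t\wedge\zeta}\frac{2K(t-s)\phi(\bar X_s)}{\bar V_s^2}\,dW_s,\qquad
v_\phi(t)=\int_0^{t\wedge\zeta}\frac{4K(t-s)^2\phi(\bar X_s)^2}{\bar V_s^4}\,ds,
$$
where the integrands are zero when $\bar X_s\notin I$. Put $D_\phi=M_\phi(T)^2-v_\phi(T)$.

**Lemma 3.2.** *For every such $\phi$ and every $t\le T$:*

1. *$|g_\phi(t)-M_\phi(t)|\le C\|\phi\|_{L^1}$ almost surely on $\mathcal E_1$;*
2. *$\mathbb E M_\phi(t)^4+\mathbb E D_\phi^2\le C\|\phi\|_{L^2}^4$;*
3. *$v_\phi(T)\ge c\|\phi\|_{L^2}^2$ on $\mathcal E_1$;*
4. *$\mathbb E[D_\phi D_\chi]=0$ if $\chi$ is another such function, with support disjoint from that of $\phi$.*

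### 3.2. Proof of the lower bounds

Fix a nonzero function $\psi\in C_c^\infty((0,1))$ with $\psi\ge0$ and $|\psi|,|\psi'|,|\psi''|\le1/4$. In each case below, the queries of an algorithm in the local model can be answered by reading a limited set of signs. Proposition 3.1 then bounds its error averaged over $\sigma$, and hence its worst-case error.

**Case (I): $d=1$.**

*Step (1): perturbations on two scales.* Let $\Lambda$ be a large integer, to be chosen in Step (3). Until then, the constants $c$ and $C$ do not depend on $\Lambda$. Put
$$
q=\Lambda(1+n),\qquad m=\Big\lceil\frac N{1+n}\Big\rceil,\qquad w=\frac1q,\qquad\delta=\frac w{2m}.
$$
Divide $I$ into $q$ *coarse cells* of length $w$, and each of these into $2m$ *fine cells* of length $\delta$.

For $j=(b,k)$ with $0\le b<q$ and $0\le k<m$, set $z_j=2+bw+k\delta$ and
$$
\phi_j(x)=\delta^2\int_{(x-z_j)/\delta-m}^{(x-z_j)/\delta}\psi(y)\,dy.
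$$
There are $qm=1/(2\delta)$ indices. The derivative
$$
\phi_j'(x)=\delta\,\psi\Big(\frac{x-z_j}\delta\Big)-\delta\,\psi\Big(\frac{x-z_j-w/2}\delta\Big)
$$
consists of two opposite bumps, each compactly supported in the interior of a fine cell. Different indices use different fine cells, so (3.1) holds.

The function $\phi_j$ itself is compactly supported in the interior of coarse cell $b$. It satisfies $0\le\phi_j\le\delta^2$ and $\|\phi_j\|_{L^1}=\frac12\delta^2w\|\psi\|_{L^1}$. Using the Cauchy–Schwarz inequality on the coarse cell for the lower estimate, we obtain
$$
\|\phi_j\|_{L^1}\le\delta^2w,\qquad c\,\delta^4w\le\|\phi_j\|_{L^2}^2\le\delta^4w. \tag{3.3}
$$

The germ of $U_\sigma'$ at a point depends on at most one sign. The germ of $U_\sigma$ depends on at most the $m$ signs of one coarse cell. All queries can therefore be answered by reading at most
$$
N+nm\le2(1+n)m=\frac1{\Lambda\delta}
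$$
signs. Let $\mathcal Q$ consist of all sets of at most this size, and take $\mathcal E=\mathcal E_1$. We abbreviate $M_j=M_{\phi_j}$, and likewise $v_j$ and $D_j$.

*Step (2): the total response.* Parts 1 and 2 of Lemma 3.2, with (3.3), give
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,g_j(t)^2\big]\le C(\delta^4w+\delta^4w^2).
$$
Summing over $j$ shows that we may take $A_+^2=C\delta^3w$.

For a bound from below, write $M_j(T)^2=v_j(T)+D_j$. By part 3 of the lemma, $\sum_jv_j(T)\ge c\delta^3w$ on $\mathcal E$. By part 4, the variables $D_j$ belonging to different coarse cells are orthogonal. Using part 2 and the triangle inequality within each cell, we get
$$
\mathbb E\Big(\sum_jD_j\Big)^2\le q\,(Cm\delta^4w)^2\le C\delta^6w^3.
$$
Since $\mathbb P(\mathcal E)\ge c$, it follows that
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_jM_j(T)^2\Big]\ge(c-C\sqrt w)\,\delta^3w. \tag{3.4}
$$

*Step (3): removing the signs that were read.* The algorithm knows $W$, so it may target the largest responses. The fourth moments limit what it gains. By the Cauchy–Schwarz and Jensen inequalities,
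$$
\mathbb E\max_{Q\in\mathcal Q}\sum_{j\in Q}M_j(T)^2\le(\Lambda\delta)^{-1/2}\Big(\sum_j\mathbb E M_j(T)^4\Big)^{1/2}\le C\Lambda^{-1/2}\delta^3w. \tag{3.5}
$$
On $\mathcal E$, part 1 of Lemma 3.2 gives $g_j(T)^2\ge\frac12M_j(T)^2-C\delta^4w^2$. Combining this with (3.4) and (3.5) yields
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\min_{Q\in\mathcal Q}\sum_{j\notin Q}g_j(T)^2\Big]\ge\big(c-C\sqrt w-C\Lambda^{-1/2}-Cw\big)\,\delta^3w.
$$
Since $w\le1/\Lambda$, we can fix $\Lambda=\Lambda(T,\varkappa)$ so that the bracket is at least $c/2$. We may then take $A_-^2=\frac c2\delta^3w$.

The ratio $A_-/A_+$, and hence $\alpha$, depends only on $T$ and $\varkappa$. Finally, $qm\le\Lambda(N+1+n)\le3\Lambda N$, so $\delta\ge1/(6\Lambda N)$. Proposition 3.1 gives an error of at least $cN^{-3/2}(1+n)^{-1/2}$, which is the lower bound in (1.2).

**Case (II): $d=2$.**

*Step (1): perturbations with a transverse force.* Let $\delta=1/(4N)$ and $z_k=2+k\delta$ for $0\le k<4N$. To the strip $\{x:z_k\le x_1<z_k+\delta\}$ attach the two functions
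$$
\phi_{k,1}(x)=\delta^2\psi\Big(\frac{x_1-z_k}\delta\Big)\sin\frac{x_2}\delta,\qquad
\phi_{k,2}(x)=-\delta^2\psi\Big(\frac{x_1-z_k}\delta\Big)\cos\frac{x_2}\delta.
$$
Every entry of their Hessians is at most $1/4$ in absolute value, so each Hessian has norm at most $1/2$. At any point at most two of these Hessians are nonzero, so (3.1) holds.

The germ of $U_\sigma$ at a point depends on at most the two signs of one strip. There are at most $N+n\le2N$ queries. We let $\mathcal Q$ consist of the index sets belonging to at most $2N$ strips.

The two coordinates of $(\bar X,\bar V)$ are independent copies of the process in Lemma 2.1. Let $\mathcal E$ be the event that the first coordinate satisfies $\mathcal E_1$ and the second satisfies $\sup_t|\bar V_t^{(2)}|<7/T$. Then $\mathbb P(\mathcal E)\ge c$.

*Step (2): the response to one strip.* On $\mathcal E$, the path occupies strip $k$ during a single time interval, of length at most $T\delta/7$. Both gradients $\nabla\phi_{k,1}$ and $\nabla\phi_{k,2}$ have norm at most $\delta$. Hence $|g_{k,1}(t)|+|g_{k,2}(t)|\le C\delta^2$, and we may take $A_+^2=C\delta^3$.

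The second components of the two responses combine to
$$
g^{(2)}_{k,1}(T)+\mathrm i\,g^{(2)}_{k,2}(T)=\delta\int_0^TK(T-s)\,\psi\Big(\frac{\bar X^{(1)}_s-z_k}\delta\Big)\,e^{\mathrm i\bar X_s^{(2)}/\delta}\,ds.
$$
During the crossing, the phase $\bar X^{(2)}_s/\delta$ stays within $1$ of its value at entry. Rotate by that value and take the real part. By (2.7), the modulus of the right-hand side is at least
$$
\delta\cdot\cos(1)\cdot c\cdot\frac T{33}\,\delta\|\psi\|_{L^1}.
$$
Thus $|g_{k,1}(T)|^2+|g_{k,2}(T)|^2\ge c\delta^4$ on $\mathcal E$, for every $k$.

At least $2N$ strips remain unread, so we may take $A_-^2=c\delta^3$. Proposition 3.1 gives an error of at least $cN^{-3/2}$.

**Case (III): general dimension.**

Group the coordinates into $\lfloor d/2\rfloor$ pairs. Let $U$ be the sum of independent copies of the random potential of Case (II), one for each pair, plus $\mu x_d^2/2$ if $d$ is odd. Then $U\in\mathcal F_d$, and the pairs evolve independently.

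Fix one pair, and regard the signs and Brownian motions of all other coordinates as part of the seed. Each query can still be answered by reading one strip of the fixed pair. By Case (II), the mean square error in that pair, averaged over all signs, is at least $cN^{-3}$. Summing over the $\lfloor d/2\rfloor\ge d/3$ pairs proves the lower bound in (1.3).

For the lower bound in Theorem 1.3, let $u_1,\dots,u_d$ be independent copies of the random potential of Case (I). A componentwise query amounts to one query of the same type in each coordinate. The same argument gives a mean square error of at least $c\,dN^{-3}(1+n)^{-1}$. ∎

### 3.3. Proof of the results in Sec. 3.1

*Proof of Proposition 3.1.* Write $\|\xi\|=(\mathbb E[\mathbf 1_{\mathcal E}|\xi|^2])^{1/2}$, and put
$$
\Delta_t=X_t(U_\sigma)-\bar X_t,\qquad Z_t=-\alpha\sum_j\sigma_jg_j(t).
$$
Independence of the signs gives $\|Z_t\|\le\alpha A_+$. By (2.5), (3.1) and $K(t)\le t$,
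$$
|\Delta_t-Z_t|\le\alpha\int_0^t(t-s)|\Delta_s|\,ds.
$$
The number $S=\sup_t\|\Delta_t\|$ is finite, and it satisfies $S\le\alpha A_++\frac12\alpha T^2S$. By (3.2) we have $A_-\le A_+$, so $\alpha T^2\le1/2$. Hence $S\le2\alpha A_+$, and
$$
\|\Delta_T-Z_T\|\le\alpha^2T^2A_+\le\alpha A_-/2. \tag{3.6}
$$

Now fix $W$ and the seed, so that the procedure is a decision tree. The sign vectors that reach a given leaf form a subcube: the signs in some $Q\in\mathcal Q$ are fixed, and the others are free. The output is constant on this subcube. The average of $|\bar X_T+Z_T-\widehat X|^2$ over it is therefore at least the variance of $Z_T$ there, which is $\alpha^2\sum_{j\notin Q}|g_j(T)|^2$.

Averaging over the leaves, the seed and $W$ gives $\|\bar X_T+Z_T-\widehat X\|\ge\alpha A_-$. The triangle inequality and (3.6) finish the proof. ∎

*Proof of Lemma 3.2.* If $t\le T/4$, then $g_\phi(t)$ and $M_\phi(t)$ both vanish on $\mathcal E_1$. Let $t>T/4$. On $[T/4,t\wedge\zeta]$ we have $\bar V\ge7/T$, and Itô's formula in the variable $s$ gives
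$$
d\,\frac{K(t-s)\phi(\bar X_s)}{\bar V_s}=K(t-s)\phi'(\bar X_s)\,ds-\frac{2K(t-s)\phi(\bar X_s)}{\bar V_s^2}\,dW_s+\beta_s\,\phi(\bar X_s)\,ds,
$$
where
$$
\beta_s=-\frac{K'(t-s)}{\bar V_s}+K(t-s)\Big(\frac{2\bar V_s+\mu\bar X_s}{\bar V_s^2}+\frac4{\bar V_s^3}\Big).
$$
By (2.6), $|\beta_s|\le C$. On $\mathcal E_1$ both boundary terms vanish, because $\phi(\bar X_{T/4})=0$ and $K(0)=0$. Thus
$$
|g_\phi(t)-M_\phi(t)|\le C\int_0^T|\phi(\bar X_s)|\,ds,
$$
and part 1 follows from (2.7).

By (2.6) and (2.7), we have $v_\phi(t)\le C\|\phi\|_{L^2}^2$ on the whole probability space. The Burkholder–Davis–Gundy inequality, applied with $t$ fixed, gives part 2. Part 3 follows from the second bound in (2.7), since $K(T-s)\ge c$ and $\bar V_s\le33/T$ while $\bar X_s\in I$.

For part 4, write $M_\phi(T)=\int_0^T\xi^\phi_s\,dW_s$. The integrand $\xi^\phi$ is bounded and adapted, and it vanishes whenever $\phi(\bar X_s)=0$. By Itô's formula,
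$$
D_\phi=2\int_0^T\Big(\int_0^s\xi^\phi_r\,dW_r\Big)\xi_s^\phi\,dW_s.
$$
Disjoint supports imply $\xi^\phi\xi^\chi=0$. The Itô isometry then gives $\mathbb E[D_\phi D_\chi]=0$. ∎

### 3.4. Proof of the upper bounds

We return to the algorithm and the notation of Sec. 2.2. The matrix inequality in (1.4) implies
$$
\sum_i|a_i|^2\le d,\qquad\sum_i(a_i\cdot x)^2\le|x|^2,\qquad\Big|\sum_i\lambda_ia_i\Big|^2\le\sum_i\lambda_i^2 \tag{3.7}
$$
for all $x\in\mathbb R^d$ and all real $\lambda_i$.

*Step (1): the residual is small, even at turning points.* Fix a block $B=[s,s+H)$, and put
$$
G^i=\sup_{t\in B}\Big|2\int_s^te^{-2(t-r)}\,a_i\cdot dW_r\Big|,\qquad \omega^i=\sup_{t\in B}|p^i_t-p^i_s|.
$$
Doob's inequality gives $\mathbb E(G^i)^4\le CH^2|a_i|^4$.

Inside the block, $p^i$ changes through friction, noise, the frozen force and the provisional kicks. Variation of constants bounds the contribution of the noise by $G^i$, and the other three contributions by the corresponding terms of (2.3). Hence $\omega^i\le\rho^i+G^i$. Since $|u_i''|\le1$, we also have $|\gamma^i_t|\le h(|p^i_s|+\omega^i)$ on $B$. There are two cases.

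- If $\theta^i=0$, then $|p_s^i|<\rho^i$, so $|f^i_t|\le h(\rho^i+\omega^i)$.
- If $\theta^i\neq0$, then $|1-\theta^ip^i_t|\le\omega^i/|p^i_s|$ and $|p_s^i|\ge\rho^i$, so $|f^i_t|\le h\big(\omega^i+(\omega^i)^2/\rho^i\big)$.

Now use $2G^i\le\rho^i+(G^i)^2/\rho^i$ and $\rho^i\ge\sqrt H|a_i|$. In both cases we obtain
$$
\sup_{t\in B}|f^i_t|\le4h\Big(\rho^i+\frac{(G^i)^2}{\sqrt H\,|a_i|}\Big). \tag{3.8}
$$

Let $\mathsf S=\sup_{t<T}\mathbb E(|Y_t|^2+|P_t|^2)$. Flights and provisional kicks preserve square integrability, and so do the corrections, by (2.4) and (3.8). Hence $\mathsf S<\infty$.

We have $|\nabla U(Y_t)|\le|Y_t|$ and $\mathbb E|\Gamma_t|^2\le h^2\mathsf S$. Since $\tau_k$ is independent of the path on $[0,t_{k+1})$, we also have $\mathbb E|\Gamma_{\tau_k}|^2\le h^2\mathsf S$. From (2.3), (3.7) and $h\le H\le T$, it follows that
$$
\sum_i\mathbb E(\rho^i)^2\le CH(d+\mathsf S).
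$$
Then (3.8) gives
$$
\sum_i\mathbb E\sup_{t\in B}|f^i_t|^2\le Ch^2H(d+\mathsf S). \tag{3.9}
$$

*Step (2): stability.* For $t<T$, let $R_t$ be $\int_0^t\Gamma_r\,dr$ minus the total amount subtracted from $P$ up to and including time $t$. Then
$$
P_t=-2Y_t-\int_0^t\nabla U(Y_r)\,dr+2W_t+R_t. \tag{3.10}
$$
The exact solution satisfies the same equation with $R=0$. Grönwall's inequality gives
$$
|Y_t-X_t|\le C\int_0^t|R_r|\,dr,\qquad|P_t-V_t|\le|R_t|+C\int_0^t|R_r|\,dr. \tag{3.11}
$$
The zero path satisfies (3.10) with $R=-2W$. The same estimate therefore shows that $\mathbb E(|X_t|^2+|V_t|^2)\le Cd$.

*Step (3): the size of the defect.* Let $t\in[t_k,t_{k+1})\subset B$. Then
$$
R_t=\sum_{B'\text{ before }B}\Xi_{B'}+\sum_{j\in B,\ j<k}\Big(\int_{t_j}^{t_{j+1}}\Gamma_r\,dr-h\Gamma_{\tau_j}\Big)+\int_{t_k}^t\Gamma_r\,dr, \tag{3.12}
$$
where $\Xi_{B'}=\sum_ia_i\big(\int_{B'}\gamma^i_r\,dr-F^i\big)$, with $F^i$ computed on $B'$.

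To bound the first sum, condition on $W$, on all the $\tau_j$, and on those $\tau_j'$ that precede $B'$. This fixes the earlier terms of the sum and the functions $f^i$ on $B'$. The summands in (2.4) are then independent and centered. Hence the $\Xi_{B'}$ are orthogonal, and (3.7) and (3.9) give
$$
\mathbb E|\Xi_{B'}|^2\le h\sum_i\mathbb E\int_{B'}|f_r^i|^2\,dr\le Ch^3H^2(d+\mathsf S).
$$
There are at most $T/H$ such blocks.

The terms of the second sum in (3.12) are also orthogonal. Indeed, condition on $W$, on all the times $\tau'$, and on $\tau_0,\dots,\tau_{j-1}$. Then the earlier terms are fixed and the $j$th term is centered. There are at most $H/h$ terms, each with second moment at most $h^4\mathsf S$.

The last term of (3.12) has second moment at most $h^4\mathsf S$. Altogether,
$$
\sup_{t<T}\mathbb E|R_t|^2\le Ch^3H(d+\mathsf S).
$$
By (3.11), $\mathsf S\le Cd+Ch^3H(d+\mathsf S)$. Thus $\mathsf S\le Cd$ once $h\le h_0(T)$. Using (3.11) again, we conclude that
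$$
\mathbb E|Y_T-X_T|^2\le C\,d\,h^3H. \tag{3.13}
$$

*Step (4): choice of parameters.* For $N\ge3$, take
$$
q=\max\{1,\lfloor n/3\rfloor\},\qquad m=\lfloor N/(3q)\rfloor.
$$
The query budgets are respected, $h\le6T/N$, and $H\le6T/(1+n)$. So (3.13) proves the upper bound of Theorem 1.3 for $N\ge N_0(T)$. For smaller $N$, the output $0$ has error at most $C\sqrt d$, which suffices. The case $d=1$ is the upper bound in (1.2).

If $q=1$, the first sum in (3.12) is empty, and the argument does not use the form (1.4). This gives the upper bound in (1.3) for all $U\in\mathcal F_d$. Theorems 1.2 and 1.3 are proved. ∎

*Proof of Corollary 1.4.* The lower bound in part 1 follows from (1.2) with $n=N$. For the upper bound we may assume $N\ge N_0(T)$. Let $\varepsilon=N^{-2}$ and
$$
U_\varepsilon(x)=\frac1{2\varepsilon}\int_{-\varepsilon}^\varepsilon U(x+y)\,dy.
$$
Two values of $U$ determine $U_\varepsilon'(x)$ exactly. Moreover,
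$$
|U_\varepsilon''|\le1,\qquad|U_\varepsilon'-U'|\le\varepsilon,\qquad|U_\varepsilon-U|\le\varepsilon^2.
$$
Run the algorithm for $U_\varepsilon$ from $(0,0)$ with $m=1$ and $q=\lfloor N/7\rfloor$, but use values of $U$ in place of values of $U_\varepsilon$ in (2.2). This takes at most $7q\le N$ values.

Since $|\theta^1|\le H^{-1/2}$, equation (3.10) holds for $U$ with an additional defect of size at most
$$
T\varepsilon+2qH^{-1/2}\varepsilon^2\le CN^{-2}.
$$
Steps (1) and (3) apply to $U_\varepsilon$, with $|U'(y)|\le|y|$ replaced by $|U_\varepsilon'(y)|\le|y|+1$. The error is therefore at most $CN^{-2}$.

For part 2, let $\mathbf e_i$ be the $i$th coordinate vector. The value $U(x_i\mathbf e_i)$ equals $u_i(x_i)$ up to a constant independent of $x$, and such constants cancel in (2.2). So $d$ scalar values replace one componentwise value query. The gradient of a separable potential is already componentwise. Apply Theorem 1.3 with $\lfloor n/d\rfloor$ componentwise value queries. ∎
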